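\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\po}{U^{\mathrm{po}}}

\title{WHEN IS A PRICE-ONLY CONTRACT NEARLY OPTIMAL\\ IN COURNOT OLIGOPOLY?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A supplier sells to $n$ Cournot retailers who observe an additive demand shock that he does not. We compare a single wholesale price with every system of personalized nonlinear tariffs, in which each retailer pays according to her own order and pays nothing if she orders nothing. A system is valued at the retail equilibrium that is worst for the supplier. The bounds also hold at symmetric equilibria of a common tariff, but can fail at the equilibrium that he likes best. Demand is either affine, with equal in-house capacities, or concave, with no capacities. We show that any system can be replaced by one common convex tariff that retains the fraction $n/(n+1)$ of its profit in every demand state. If the shock has decreasing mean residual life (DMRL), a single wholesale price retains this fraction of the optimal expected profit. The fraction is tight for every $n$. The condition is also necessary: for affine demand, no capacities and finite variance, price-only contracts are asymptotically optimal at all costs and market sizes if and only if the shock is DMRL. Finally, under affine demand and DMRL, any system that performs as well as the best price induces nearly the same sales when $n$ is large.
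\end{abstract}

\section{Introduction}
Suppliers often charge all their retailers one price per unit, although they could use fixed fees, quantity discounts, rationing or individual terms. Contract theory gives two reasons to use these instruments. They reduce double marginalization, and they screen retailers who know more about demand than the supplier does. Competition among retailers is known to weaken the first reason. It leaves the supplier as poorly informed as before, so there is no evident cause for it to weaken the second.

Leonardos and Melolidakis \cite{LM} study a supplier who sets a wholesale price for Cournot retailers without knowing the demand intercept. They express his optimal price through the mean residual life (MRL) function of his belief and show that it is unique if this function is decreasing (DMRL). They also show that, under this condition, trade fails with probability up to $1-e^{-1}$ in the states in which an informed supplier would trade. Their supplier is confined to a uniform price by assumption, and they leave price discrimination and non-affine demand for further study.

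We ask how much he loses by this restriction. In their model with identical retailers, we find that DMRL limits the loss to a fraction $1/(n+1)$ of what any system of personalized nonlinear tariffs can guarantee. This is the fraction that he loses to double marginalization when demand is known. Without DMRL, he may lose almost everything, however many retailers there are.

\subsection{Model summary}
The retail price is $g(\alpha-Q)$, where $Q$ is total sales, $g$ is increasing and concave, and $\alpha$ is random. The supplier publicly commits to one tariff for each retailer, which may be any nondecreasing, lower semicontinuous function of her own order that vanishes at zero. The retailers then observe $\alpha$ and compete in quantities. Our main results concern two \emph{standard markets}: affine demand with equal in-house capacities, as in \cite{LM}, and general concave demand without capacities. Nonlinear tariffs can create several retail equilibria, and we value a system by the profit that it guarantees. This is simply its equilibrium profit whenever the equilibrium is unique.

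\subsection{Overview of results}
With this criterion, we prove the following.
\begin{itemize}
\item In a standard market, every tariff system can be replaced by a single convex tariff, common to all retailers, that earns at least $n/(n+1)$ as much \emph{in every state} (Theorem~\ref{thm:convex}). No assumption on the belief is needed.
\item In a standard market with a DMRL belief, a price-only contract earns at least $n/(n+1)$ of the optimal expected profit (Theorem~\ref{thm:main}). Both fractions are tight (Proposition~\ref{prop:tight}).
\item For affine demand without capacities, every belief of finite variance that is not DMRL leads, at some cost and market size, to a loss that does not vanish as $n$ grows (Theorem~\ref{thm:converse}).
\item In the affine standard market with a DMRL belief, a system that does as well as the best price induces nearly the same sales, in mean square, when $n$ is large (Theorem~\ref{thm:stable}). In particular, it trades little in the states in which that price does not trade.
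\end{itemize}
All the upper bounds follow from one inequality (Proposition~\ref{prop:unit}). Equilibria can be selected so that the supplier's revenue is at most what he would obtain if each unit were paid the lowest retail price at which it is sold in any weaker state of demand. The same inequality covers symmetric equilibria, moderately unequal capacities and differentiated retailers.

\subsection{Related Work}
Lariviere and Porteus \cite{LP} and Perakis and Roels \cite{PR} study the performance of price-only contracts in newsvendor supply chains. The closest papers to ours are \cite{LM} and its companion \cite{LMK}, to which we owe the affine model and the MRL equation for the optimal price. Neither optimizes over nonlinear tariffs.

For buyers who do not compete, Maskin and Riley \cite{MR} derive the optimal tariff and give conditions for quantity discounts. Ordover and Panzar \cite{OP} show that the usual case for two-part tariffs can fail when the buyers form a perfectly competitive industry. Rey and Tirole \cite{RT} compare particular vertical restraints for competing retailers with superior information. Herweg and M\"uller \cite{HM} study discriminatory nonlinear tariffs when retail costs are private. We are not aware of an earlier bound against all personalized tariffs for finitely many competing retailers with a common demand shock, or of the role of DMRL in this comparison.

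Dana \cite{Da} shows that a monopolist who commits before demand is known can gain by offering limited quantities at several prices. In pay-as-bid auctions, the hazard rate of an additive shock is known to govern whether offer curves rise or have flat parts \cite{Ho,AHP}. Our convex tariffs play the role of these offer curves. Much of our work lies in reducing arbitrary tariffs to them.

We also borrow three tools. Judging a contract by its least favorable equilibrium follows Segal \cite{Se}. The construction of equilibria in the Appendix is a finite variant of Novshek's existence argument \cite{No}, to which we add a comparison across demand states. Anderson and Renault \cite{AR} show that Cournot output under concave demand is at least $n/(n+1)$ of competitive output, which is Lemma~\ref{lem:convex}(a) without capacities.

\subsection{Outline}
Section~\ref{sec:model} defines the model, and Section~\ref{sec:second} studies the retail game. Section~\ref{sec:main} gives the sufficient and necessary conditions on the belief. Section~\ref{sec:stock} concerns lost trade, Section~\ref{sec:ext} contains two extensions, and Section~\ref{sec:disc} discusses the assumptions. Proofs are in the Appendix.

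\section{The Model}\label{sec:model}
There are one supplier and $n\ge1$ retailers.
\begin{enumerate}
\item Retailer $i$ can produce up to $T_i\ge0$ units at zero cost. To sell $y_i\ge0$ units, she orders $q_i=(y_i-T_i)^+$ from the supplier, whose unit cost is $c\ge0$. We write $Q=\sum_i y_i$, $Q_{-i}=Q-y_i$ and $K=\sum_iT_i$.
\item A \emph{tariff} is a nondecreasing, lower semicontinuous function $\tau_i:[0,\infty)\to[0,\infty]$ with $\tau_i(0)=0$. The value $\infty$ marks quantities that are not offered. A \emph{system} is a vector $\tau=(\tau_1,\dots,\tau_n)$. It is a \emph{price-only contract} if $\tau_i(q)=wq$ for all $i$ and $q$.
\item The retail price is $g(\alpha-Q)$, where $g:\R\to\R$ is concave and continuously differentiable, $g'>0$, and $g(z_0)=c$ for some $z_0$. Thus demand at price $p$ is $\alpha-g^{-1}(p)$. We put $\eta=g-c$.
\item The parameter $\alpha$ is nonnegative, with a continuous distribution function $F$ and finite mean. The upper end of its support is $\alpha_H\le\infty$.
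\item The supplier announces $\tau$ knowing only $F$. The retailers observe $\tau$ and $\alpha$ and choose their sales simultaneously. The payoffs of retailer $i$ and of the supplier are
\[
y_i\,g(\alpha-Q)-\tau_i(q_i)\qquad\text{and}\qquad \pi=\sum_i\bigl(\tau_i(q_i)-cq_i\bigr).
\]
\end{enumerate}
Let $\bar F=1-F$. The MRL function is $\m(t)=\ex(\alpha-t\mid\alpha>t)$ for $t<\alpha_H$ and $\m(t)=0$ otherwise. It is continuous on $\R$, and $F$ is \emph{DMRL} if $\m$ is nonincreasing. The function $D(t)=\ex(\alpha-t)^+$ satisfies $D=\m\bar F$ and $D'=-\bar F$.

\subsection{The value of a tariff system}
We regard the retail game as defined for every real $\alpha$, and equilibrium means pure Nash equilibrium. Let $u(\tau\mid\alpha)$ be the supplier's lowest equilibrium payoff in state $\alpha$. The Appendix shows that it exists, is measurable in $\alpha$ and has an integrable lower bound. Define
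\[
U(\tau)=\ex\,u(\tau\mid\alpha),\qquad U^*=\sup_\tau U(\tau),
\]
and let $\po$ be the supremum of $U$ over price-only contracts.

A \emph{selection} assigns an equilibrium to each state in some set. It is \emph{monotone} if every retailer's sales are nondecreasing in the state.

\subsection{Two standard markets}
We call the market \emph{standard} in either of the following cases.
\begin{itemize}
\item[(A)] Demand is affine, $g(z)=z$, and $T_i=T$ for all $i$.
\item[(B)] The function $g$ is as in assumption 3, and $T_i=T=0$ for all $i$.
\end{itemize}
To treat them together, let $\sigma=\min_iT_i$ if $g(z)=z$ and $\sigma=0$ otherwise, and put $L=K+\sigma$. In a standard market $L=(n+1)T$, and
\begin{equation}\label{eq:cap}
T_i\,g'(z_0+\sigma)\le g(z_0+\sigma)\qquad\text{for all }i.
\end{equation}
Condition \eqref{eq:cap} ensures that no capacity is idle when the supplier can make a profit. Whenever we take expectations, we exclude the trivial case by assuming $\bar F(z_0+L)>0$.

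\section{Second-stage equilibria under arbitrary tariffs}\label{sec:second}
The belief plays no part in this section. We begin with the simple contracts.

\begin{lemma}\label{lem:convex}
\textup{(a)} Under the price-only contract $w=g(z)$, $z\ge z_0$, the total order in every equilibrium is at least $\frac{n}{n+1}(\alpha-K-K/n-z)^+$.

\textup{(b)} In a standard market, a common convex tariff has a unique equilibrium, which is symmetric. In market \textup{(A)}, the bound in \textup{(a)} holds with equality.

\textup{(c)} In a standard market, any selection of symmetric equilibria of a common tariff is monotone.
\end{lemma}

\subsection{Weak states limit the revenue in strong states}
Given a selection with total sales $Q(\alpha)$, put
\begin{equation}\label{eq:Xs}
X(\alpha)=(Q(\alpha)-K)^+,\qquad s(\alpha)=\alpha-L-X(\alpha).
\end{equation}
Here $X$ is the excess of sales over in-house capacity. When it is positive, $g(s)$ is the retail price, less $\sigma$ in the affine case.

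A retailer can always cut her order, so her last units cannot cost more than they sell for. If every retailer's sales grew with $\alpha$, we could repeat this argument along weaker states and bound the cost of every unit. With fixed fees or discounts, however, one retailer's expansion may drive out another, and the active retailers in two states may be entirely different. The next result shows that the conclusion survives for a suitable selection.

\begin{proposition}\label{prop:unit}
Assume \eqref{eq:cap}. Every tariff system has a selection on $\R$ for which $X$ is nondecreasing and the supplier's payoff satisfies, in every state,
\begin{equation}\label{eq:unit}
\pi(\alpha)\le\int_0^{X(\alpha)}\inf\bigl\{\eta(s(\beta)):\ \beta\le\alpha,\ X(\beta)>x\bigr\}\,dx .
\end{equation}
Every monotone selection on a set $\Omega\subset\R$ also satisfies \eqref{eq:unit} for $\alpha\in\Omega$, with a suitable nondecreasing extension of $X$ to $\R$.
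\end{proposition}

We use nothing else about the tariffs. Hence the upper bounds below also hold for the payoff along any monotone selection, provided that it is defined almost surely when expectations are taken. By Lemma~\ref{lem:convex}(c), this includes symmetric equilibria.

The function $s$ need not be monotone, since the retail price can fall when demand rises. We therefore examine one price level at a time. Let $A_\zeta=\{\alpha:s(\alpha)\ge\zeta\}\subset[\zeta+L,\infty)$ and
\[
\ell(\zeta,\alpha)=\alpha-\sup\{\beta\le\alpha: s(\beta)<\zeta\}.
\]
For $\alpha\in A_\zeta$, this is the distance from $\alpha$ to the left end of its connected component in $A_\zeta$.

\begin{lemma}\label{lem:layer}
Let $X:\R\to[0,\infty)$ be nondecreasing and $s(\alpha)=\alpha-L-X(\alpha)$. Then \eqref{eq:unit} implies
\begin{equation}\label{eq:layer}
\pi(\alpha)\le\int_{z_0}^\infty\one_{A_\zeta}(\alpha)\bigl[g'(\zeta)\ell(\zeta,\alpha)-\eta(\zeta)\bigr]d\zeta-\bigl(c-g(s(\alpha))\bigr)^+X(\alpha).
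\end{equation}
\end{lemma}

\subsection{Discounts and discrimination are worth little}
At each level $\zeta$, only sufficiently long components of $A_\zeta$ can contribute positively to \eqref{eq:layer}. The supplier loses nothing if the price crosses that level just once, at the start of the first long component. The resulting price path is nondecreasing, and a convex tariff can imitate it.

\begin{theorem}\label{thm:convex}
In a standard market, for every system $\tau$ there is a convex tariff $\hat\tau$, common to all retailers, such that
\[
u(\hat\tau\mid\alpha)\ge\frac{n}{n+1}\,u(\tau\mid\alpha)\qquad\text{for every }\alpha.
\]
\end{theorem}

Thus fixed fees, quantity discounts, exclusion and personalized terms together account for at most a fraction $1/(n+1)$ of the guaranteed profit, whatever the supplier believes. It remains to decide whether he needs a rising marginal price.

\section{Price-only contracts under demand uncertainty}\label{sec:main}
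\subsection{Decreasing mean residual life is sufficient}
Define
\[
B=\sup_{z\ge z_0}\eta(z)D(z+L),\qquad
\Gamma(s)=\int_{z_0}^{\max\{s,z_0\}}\bigl[g'(\zeta)\m(\zeta+L)-\eta(\zeta)\bigr]d\zeta .
\]
Without capacities, $B$ is the profit of the best single price in a perfectly competitive retail market. The link between \eqref{eq:layer} and the belief is that the mean of $\ell$ on a component of $A_\zeta$ is at most the mean residual life at its left end.

\begin{lemma}\label{lem:dmrl}
Let $F$ be DMRL. The equation
\begin{equation}\label{eq:fixed}
g(z)-c=g'(z)\,\m(z+L)
\end{equation}
has a unique solution $z^*>z_0$, and $B=\eta(z^*)D(z^*+L)=\ex\,\Gamma(\min\{\alpha-L,z^*\})$. If $X$ and $s$ are as in Lemma~\ref{lem:layer} and a measurable function $\pi$ satisfies \eqref{eq:unit} almost surely, then
\begin{equation}\label{eq:gamma}
\ex\,\pi\le\ex\bigl[\Gamma(s)-(c-g(s))^+X\bigr]\le B .
\end{equation}
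\end{lemma}

\begin{theorem}[Sufficient condition]\label{thm:main}
In a standard market with a DMRL belief, $U^*\le B$, and the price-only contract $w^*=g(z^*)$ earns at least $\frac{n}{n+1}B$. Hence
\[
\po\ge\frac{n}{n+1}\,U^* .
\]
\end{theorem}

In market (A), equation \eqref{eq:fixed} for the margin $r^*=w^*-c$ reads $r^*=\m(r^*+(n+1)T+c)$. This is the fixed point equation of \cite{LM}, and $\po=\frac{n}{n+1}B$. In market (B), the price $w^*$ does not depend on $n$, so the supplier need not know how many retailers he serves.

\begin{proposition}\label{prop:tight}
For every $n$, $T$ and $c$ in market \textup{(A)}, the factor $n/(n+1)$ cannot be increased in Theorem~\ref{thm:convex} or Theorem~\ref{thm:main}.
\end{proposition}

\subsection{Decreasing mean residual life is necessary}
A belief that is not DMRL may still make a price-only contract nearly optimal at one particular cost. It cannot do so at all costs and market sizes.

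\begin{theorem}[Necessary condition]\label{thm:converse}
Let $\ex\,\alpha^2<\infty$. Consider the markets with $g(z)=z$, no capacities, cost $c\ge0$ and demand parameter $\mu+\alpha$, where $\mu\ge0$ and $c<\mu+\alpha_H$. If $F$ is not DMRL, there are such $c,\mu$ and an $\varepsilon>0$ for which
\[
\po\le(1-\varepsilon)\,U^*\qquad\text{for every }n.
\]
Hence $\po/U^*\to1$ as $n\to\infty$ for all such $c$ and $\mu$ if and only if $F$ is DMRL.
\end{theorem}

The loss can be almost total. Let $g(z)=z$, $c=T=0$ and $\bar F(x)=x^{-k}$ for $x\ge1$, with $k>2$. Then $B\le1$. Under the common tariff $(n+1)q^2/2$, each retailer orders $\alpha/(2n+2)$ and the supplier earns $\frac{n}{n+1}\alpha^2/8$. Since $\ex\,\alpha^2=k/(k-2)$, we obtain $\po/U^*\le8(k-2)/k$ for every $n$. This tends to zero as $k\downarrow2$. Here $\m(t)/t$ is nonincreasing, so the generalized MRL function used in \cite{LMK} to study uniqueness cannot replace $\m$ in Theorem~\ref{thm:main}.

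\section{Why richer contracts do not restore the lost trade}\label{sec:stock}
In market (A), the best price sells nothing when $L+c<\alpha\le L+w^*$, although an informed supplier would trade. This is the incoordination stockout of \cite{LM}. One might expect a supplier with richer contracts to serve these states. Let $X^*=(\alpha-L-w^*)^+$, so that the total order at the best price is $\frac{n}{n+1}X^*$.

\begin{theorem}\label{thm:stable}
In market \textup{(A)} with a DMRL belief, let $\tau$ be any system and let $X$ belong to the selection on $\R$ given by Proposition~\ref{prop:unit}. Then
\[
U(\tau)\le B-\tfrac12\,\ex\bigl[(X-X^*)^2\bigr].
\]
In particular, if $U(\tau)\ge\po$, then $\ex[(X-X^*)^2]\le\frac{2}{n+1}\,\ex[(X^*)^2]$.
\end{theorem}

Since $X^*=0$ in the stockout states, the same bound applies to $\ex[X^2\one_{\{\alpha\le L+w^*\}}]$. With many retailers, a supplier who chooses freely among tariffs adds little to retail sales in these states.

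\section{Unequal capacities and differentiated retailers}\label{sec:ext}
Personalized terms might be expected to matter more when the retailers differ. Condition \eqref{eq:cap} allows some difference. For $g(z)=z$ it says that $\max_iT_i-\min_iT_i\le c$. For other $g$ it says that $\max_iT_i\le c/g'(z_0)$.

\begin{proposition}\label{prop:unequal}
If \eqref{eq:cap} holds and $F$ is DMRL, then
\[
\po\ge\frac{n}{n+1}\Bigl(1-\frac{K/n-\sigma}{\m(z^*+L)}\Bigr)U^* .
\]
\end{proposition}

For affine demand, the additional loss is the gap between the average and the smallest capacity, divided by the margin $z^*-c$.

The retailers also need not sell identical goods.

\begin{proposition}\label{prop:diff}
Suppose that there are no capacities and that retailer $i$ receives the price $\alpha-y_i-\gamma Q_{-i}$, where $0<\gamma\le1$. Let $\nu=1+\gamma(n-1)$. If $F$ is DMRL and $c<\alpha_H$, then $\po\ge\frac{\nu}{\nu+1}\,U^*$.
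\end{proposition}

\section{Discussion \& future work}\label{sec:disc}
Two features of the model cannot be dropped. In both examples $g(z)=z$, $c=T=0$ and $\alpha$ is uniform on $[3,5]$, so that $w^*=2$ and $B=4$.

\medskip\noindent\textbf{Equilibrium selection:} Theorem~\ref{thm:main} fails if the retailers play the supplier's favorite equilibrium in every state. Offer everyone the tariff $q(2-q)$ for $q\le1$, and nothing larger. For $4\le k\le n$, there is an equilibrium in which $k$ retailers order $q=(\alpha-2)/(k-1)$ and the others order nothing. Indeed, an active retailer earns zero from every available order, and an inactive one would make a loss. The supplier receives
\[
(2-q)(\alpha-2+q)=2(\alpha-2)+q(4-\alpha-q).
\]
Take $k=5$ if $\alpha\le3.5$ and $k=n$ otherwise. As $n\to\infty$, his expected profit tends to a number larger than $B$. The retailers earn nothing in any of these equilibria, and their choice among them serves as a free report of demand.

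\medskip\noindent\textbf{Payments that depend on rivals' orders:} Suppose that retailer $i$ pays $\lambda Q_{-i}$ per unit, with $0<\lambda<1$. In the unique equilibrium, each orders $\alpha/(2+(1+\lambda)(n-1))$. As $\lambda\uparrow1$, the supplier's profit tends to $\frac{n-1}{n}\alpha^2/4$, whose mean exceeds $B$ for large $n$. Our results therefore concern bilateral tariffs, and do not extend to mechanisms that use one retailer's behavior to price another's order.

\subsection{Future work}
We have bounded $U^*$, but have not determined an optimal system for a given $n$. We also do not know which bounds hold when capacities violate \eqref{eq:cap}, when the shock is not additive, or when retailers receive different signals about it. The comparison of states behind Proposition~\ref{prop:unit} uses additivity directly.

\section{Conclusions}
We let an uninformed supplier offer arbitrary bilateral tariffs to informed Cournot retailers, and valued each system by the profit that it guarantees. In the two standard markets, one common convex tariff retains $n/(n+1)$ of the profit of any system in every state. Under DMRL, one price retains this fraction in expectation. For affine demand without capacities and with finite variance, no other beliefs make a single price asymptotically optimal at all costs and market sizes. The DMRL property, previously used to compute the best wholesale price, thus also determines when a wholesale price is enough.

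\appendix
\section{Appendix: General statements and proofs}
Write $C_i(y)=\tau_i((y-T_i)^+)$ and $v(y,\theta)=y\,g(\theta-y)$. At the \emph{residual} $\theta=\alpha-Q_{-i}$, retailer $i$ maximizes $v(y,\theta)-C_i(y)$. Since $\partial_\theta v=y\,g'(\theta-y)$ is strictly increasing in $y$, the advantage of a larger quantity over a smaller one is strictly increasing in $\theta$.

Let $\underline z$ be the zero of $g$. A retailer can always sell nothing, so no one sells at a negative price in equilibrium. Therefore
\begin{equation}\label{eq:bounded}
Q\le(\alpha-\underline z)^+ .
\end{equation}
This also holds if the retailers are restricted to strategy sets that contain $0$. It gives the integrable lower bound $\pi\ge-c(\alpha-\underline z)^+$.

\subsection{Proofs of Section~\ref{sec:second}}
We first prove Proposition~\ref{prop:unit}, which includes existence of equilibrium.

\begin{lemma}\label{lem:limit}
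Let $Y_i^1\subset Y_i^2\subset\cdots$ be subsets of $\{C_i<\infty\}$ that contain $0$. Suppose that the points $(y,C_i(y))$ with $y\in\bigcup_kY_i^k$ are dense in the finite part of the graph of $C_i$. Let $\alpha^k\to\alpha$, and let $y^k$ be an equilibrium in state $\alpha^k$ of the game restricted to the sets $Y_i^k$. Then a subsequence converges to an equilibrium $y$ of the unrestricted game in state $\alpha$, and the supplier's payoffs converge to his payoff at $y$.
\end{lemma}
\begin{proof}
By \eqref{eq:bounded}, we may assume $y^k\to y$. Let $\theta=\alpha-Q_{-i}$. For $y'\in\bigcup_kY_i^k$, the equilibrium inequalities give
\[
v(y_i,\theta)-\limsup_kC_i(y_i^k)\ge v(y',\theta)-C_i(y').
\]
By density, this holds for all $y'$ of finite cost. Lower semicontinuity gives $C_i(y_i)\le\liminf_kC_i(y_i^k)<\infty$, so $y_i$ is a best reply. Taking $y'=y_i$ shows that $C_i(y_i^k)\to C_i(y_i)$.
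\end{proof}

Once existence is known, the choice $Y_i^k=\{C_i<\infty\}$ shows that the lowest equilibrium payoff is attained and is lower semicontinuous in $\alpha$, hence measurable.

\begin{lemma}\label{lem:labels}
Let $\alpha\in\Lambda\subset(-\infty,\alpha]$, let $Q(\cdot)\ge0$ be given on $\Lambda$, and define $X,s$ by \eqref{eq:Xs}. Suppose that a sales vector $y$ with total $Q(\alpha)$ is built from $0$ in finitely many steps. Each step raises one retailer's sales and carries a real label. Assume the following.
\begin{itemize}
\item[\textup{(i)}] If a step with label $\psi$ raises retailer $i$ from $y^-$ to $y^+>T_i$, then at residual $\psi+y^+$ she weakly prefers $y^+$ to $\max\{y^-,T_i\}$.
\item[\textup{(ii)}] For each $\beta\in\Lambda$, the steps with label at most $\beta-Q(\beta)$ have total size at least $Q(\beta)$.
\end{itemize}
Then the supplier's payoff at $y$ is at most
\begin{equation}\label{eq:labels}
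\int_0^{X(\alpha)}\inf\{\eta(s(\beta)):\beta\in\Lambda,\ X(\beta)>x\}\,dx+\Bigl(\sum_iq_i-X(\alpha)\Bigr)\eta(\alpha-Q(\alpha)-\sigma).
\end{equation}
Under \eqref{eq:cap}, the second term is nonpositive at every equilibrium of the unrestricted game.
\end{lemma}
\begin{proof}
In a step as in (i), let $y'=\max\{y^-,T_i\}$ and $d=y^+-y'$. The step adds $d$ purchased units. It raises the payment by
\[
C_i(y^+)-C_i(y')\le d\,g(\psi)-y'\bigl[g(\psi+d)-g(\psi)\bigr]\le d\,g(\psi-\sigma).
\]
For $g(z)=z$, the last inequality holds because $y'\ge\sigma$. Otherwise it holds because $\sigma=0$. All other steps add no purchases and no payment. Thus each purchased unit with label $\psi$ contributes at most $\eta(\psi-\sigma)$.

Arrange the purchased units on $[0,\sum_iq_i)$ in order of their labels. At most $K$ units are made in-house, so by (ii) at least $X(\beta)$ purchased units have label at most $\beta-Q(\beta)$. This number equals $s(\beta)+\sigma$ when $X(\beta)>0$. Hence the unit at position $x<X(\beta)$ contributes at most $\eta(s(\beta))$. By (ii) with $\beta=\alpha$, every label is at most $\alpha-Q(\alpha)$, which bounds the units beyond $X(\alpha)$. This proves \eqref{eq:labels}.

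The first factor of the second term is nonnegative. If the other factor is positive, then $\alpha-Q>z_0+\sigma$. By \eqref{eq:cap}, a retailer with $y_i<T_i$ would then have positive marginal revenue and zero marginal cost. So in equilibrium $y_i\ge T_i$ for all $i$, and the first factor vanishes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unit}]
\emph{Step 1: an equilibrium for finite strategy sets.} Restrict retailer $i$ to a finite set $Y_i\subset\{C_i<\infty\}$ containing $0$ and $T_i$. For $y\in Y_i\setminus\{0\}$, consider the residuals at which $y$ is at least as good as every smaller element of $Y_i$. They form a closed set that is upward closed, and comparison with $0$ shows that it is bounded below. If it is nonempty, let $\theta_i(y)$ be its minimum and give the pair $(i,y)$ the label $\psi_i(y)=\theta_i(y)-y$. List these pairs by nondecreasing label, breaking ties in a fixed way. The list does not depend on the state.

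In state $\alpha$, start from zero sales and go through the list once. Accept $(i,y)$, and raise $i$'s sales to $y$, if $y$ exceeds her current sales and the current sales of her rivals satisfy
\[
\alpha-Q_{-i}-y\ge\psi_i(y).
\]
Let $Q(\alpha)$ be the final total and $z(\alpha)=\alpha-Q(\alpha)$. The last accepted pair has label at most $z(\alpha)$, and therefore so does every accepted pair. Thus, if retailer $i$ ends with $y_i>0$, her final residual $z(\alpha)+y_i$ is at least $\theta_i(y_i)$, and no smaller quantity is better. Her largest best reply $y$ cannot exceed $y_i$. If it did, her final residual would be at least $\theta_i(y)$. Residuals only fall during the procedure, so $(i,y)$ would have been accepted. The outcome is therefore an equilibrium of the restricted game.

\emph{Step 2: comparison of states.} The accepted pairs in state $\alpha$ satisfy (i) of Lemma~\ref{lem:labels} by definition. We verify (ii) for every $\beta\le\alpha$. If the runs in states $\beta$ and $\alpha$ coincide, it follows from Step 1. Otherwise, consider the first pair $(i,y)$ on which they differ, and let $\psi$ be its label. It is accepted at $\alpha$ and rejected at $\beta$.

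If $\psi>z(\beta)$, all pairs accepted at $\beta$ come earlier in the list. They are also accepted at $\alpha$, and give $Q(\beta)$ units with labels at most $z(\beta)$. If $\psi\le z(\beta)$, rejection at $\beta$ means that the total in state $\alpha$ just after this step is
\[
Q_{-i}+y>\beta-\psi\ge Q(\beta).
\]
All these units have labels at most $\psi\le z(\beta)$. So (ii) holds in both cases. In particular $Q(\cdot)$ is nondecreasing, and \eqref{eq:labels} holds with $\Lambda=(-\infty,\alpha]$.

\emph{Step 3: arbitrary tariffs.} Choose finite sets $Y_i^k\ni0,T_i$ as in Lemma~\ref{lem:limit}. The resulting functions $Q^k$ are nondecreasing and satisfy \eqref{eq:bounded}. By Helly's theorem, a subsequence converges at every point to a nondecreasing function $Q$. For each $\alpha$, Lemma~\ref{lem:limit} gives a further subsequence that converges to an equilibrium with total $Q(\alpha)$. Select this equilibrium.

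Along that subsequence, the supplier's payoff converges, and the second term of \eqref{eq:labels} has a nonpositive limit. If $\beta\le\alpha$ and $X(\beta)>x$, then $X^k(\beta)>x$ for large $k$, and $s^k(\beta)\to s(\beta)$. So the upper limit of the integrands in \eqref{eq:labels} is at most the integrand in \eqref{eq:unit}. They are uniformly bounded above, and $X^k(\alpha)\to X(\alpha)$. The reverse Fatou lemma gives \eqref{eq:unit}.

\emph{Step 4: monotone selections.} Fix $\alpha\in\Omega$ and a finite set $\Lambda\subset\Omega\cap(-\infty,\alpha]$ containing $\alpha$. Again write $z(\beta)=\beta-Q(\beta)$. Let $\beta_1<\dots<\beta_k=\alpha$ be those $\beta\in\Lambda$ that minimize $z$ on $\Lambda\cap[\beta,\alpha]$. Then $z(\beta_j)$ is nondecreasing in $j$. Build the sales vector from $0$ through $y(\beta_1),\dots,y(\beta_k)$, and give the steps leading to $y(\beta_j)$ the label $z(\beta_j)$. Equilibrium in state $\beta_j$ gives (i). For each $\beta\in\Lambda$, some $\beta_j\ge\beta$ has $z(\beta_j)\le z(\beta)$. Since $Q(\beta_j)\ge Q(\beta)$, this gives (ii).

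Now let $\Lambda$ increase to a countable set whose image under $(X,s)$ is dense in the image of $\Omega\cap(-\infty,\alpha]$. Monotone convergence gives \eqref{eq:unit} with $\beta$ restricted to $\Omega$. Extend $X$ by $X(\beta)=\sup\{X(\beta'):\beta'\in\Omega,\ \beta'\le\beta\}$, with $\sup\emptyset=0$. This leaves the infimum unchanged. Indeed, if $X(\beta)>x$ and $\varepsilon>0$, some $\beta'\le\beta$ in $\Omega$ has $X(\beta')>x$ and $s(\beta')<s(\beta)+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
By concavity, the marginal revenue of retailer $i$ satisfies
\begin{equation}\label{eq:mr}
M_i=g(\alpha-Q)-y_i\,g'(\alpha-Q)\ge g(\alpha-Q-y_i).
\end{equation}
(a) In equilibrium $M_i\le w$, so $\alpha-Q-y_i\le z$. Summing gives $Q\ge\frac{n}{n+1}(\alpha-z)$, and the total order is at least $(Q-K)^+$.

(b) The common cost $C$ is convex. If $y_i<y_j$ in equilibrium, then $M_i>M_j\ge C'_-(y_j)\ge C'_+(y_i)$, and $i$ would expand. So equilibria are symmetric. The symmetric marginal revenue $g(\alpha-ny)-yg'(\alpha-ny)$ is strictly decreasing in $y$, and the same comparison excludes two distinct symmetric equilibria. In market (A) with price $w$, the first-order conditions give $q_i=(\alpha-L-w)^+/(n+1)$.

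(c) If $\beta<\alpha$ and the common sales satisfy $y(\beta)>y(\alpha)$, each residual is strictly larger in state $\alpha$. The weak preference for $y(\beta)$ over $y(\alpha)$ in state $\beta$ then becomes strict in state $\alpha$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Taking $\beta=\alpha$ in \eqref{eq:unit} gives $\pi(\alpha)\le\eta(s(\alpha))X(\alpha)$. This is the claim if $s(\alpha)\le z_0$. Otherwise, let $\phi(x)=\inf\{s(\beta):\beta\le\alpha,\ X(\beta)>x\}$ for $0\le x<X(\alpha)$. Since $\phi\le s(\alpha)$,
\[
\pi(\alpha)\le\int_{z_0}^{s(\alpha)}g'(\zeta)\,\bigl|\{x:\phi(x)\ge\zeta\}\bigr|\,d\zeta .
\]
If $\phi(x)\ge\zeta$, every $\beta\le\alpha$ with $s(\beta)<\zeta$ satisfies $x\ge X(\beta)>\beta-L-\zeta$. Hence $x\ge\alpha-\ell(\zeta,\alpha)-L-\zeta$. By monotonicity, $X(\alpha)$ has the same lower bound. The set in the integral therefore has length at most $\ell(\zeta,\alpha)-(s(\alpha)-\zeta)$. The claim follows from the identity
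\begin{equation}\label{eq:parts}
\int_{z_0}^sg'(\zeta)(s-\zeta)\,d\zeta=\int_{z_0}^s\eta(\zeta)\,d\zeta ,
\end{equation}
obtained by integration by parts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Take the selection of Proposition~\ref{prop:unit}. For $\zeta>z_0$, the function $\rho(\zeta)=\eta(\zeta)/g'(\zeta)$ is positive and increasing. With $\inf\emptyset=\infty$, define
\[
b(\zeta)=\inf\{a:[a,a+\rho(\zeta)]\subset A_\zeta\},\qquad S(\zeta)=b(\zeta)-L-\zeta\ge0 .
\]
The function $S$ is nondecreasing. To see this, let $\zeta'=\zeta+\delta$ with $\delta>0$, and suppose $[a,a+\rho(\zeta')]\subset A_{\zeta'}$. Since $X$ is nondecreasing, $s(\beta)\ge s(a)-(a-\beta)\ge\zeta$ for $\beta\in[a-\delta,a]$. So $[a-\delta,a+\rho(\zeta')]\subset A_\zeta$, and $b(\zeta)\le b(\zeta')-\delta$.

Next, suppressing the argument $\zeta$, we claim that
\begin{equation}\label{eq:iron}
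\one_{A}(\alpha)\,(\ell-\rho)\le\one_{\{b<\alpha\}}\,(\alpha-b-\rho).
\end{equation}
Call a component of $A$ \emph{long} if it contains a closed interval of length $\rho$. The left end of a long component is at least $b$. So if $\alpha$ lies in one, then $0\le\ell\le\alpha-b$ and \eqref{eq:iron} holds. If it does not, the left side is nonpositive. The right side is then nonnegative, because every point of $(b,b+\rho]$ lies in a long component. This proves the claim.

Define the convex tariff
\[
\hat\tau(q)=cq+\int_{z_0}^\infty g'(\zeta)\Bigl(q-\frac{S(\zeta)}{n+1}\Bigr)^+d\zeta ,
\]
which is lower semicontinuous by Fatou's lemma. Fix $\alpha$. If no $\zeta$ has $b(\zeta)<\alpha$, then \eqref{eq:layer} and \eqref{eq:iron} give $\pi(\alpha)\le0\le u(\hat\tau\mid\alpha)$. Otherwise let $\hat s=\sup\{\zeta:b(\zeta)<\alpha\}$ and $\hat X=\alpha-L-\hat s\ge0$. By \eqref{eq:layer}, \eqref{eq:iron} and \eqref{eq:parts},
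\begin{equation}\label{eq:hat}
\pi(\alpha)\le\int_{z_0}^{\hat s}\bigl[g'(\zeta)(\alpha-b(\zeta))-\eta(\zeta)\bigr]d\zeta=\int_{z_0}^{\hat s}g'(\zeta)\bigl(\hat X-S(\zeta)\bigr)d\zeta .
\end{equation}

For $\hat s<\zeta'\le\zeta$ we have $S(\zeta)\ge S(\zeta')\ge\alpha-L-\zeta'$. Hence $S(\zeta)\ge\hat X$ for all $\zeta>\hat s$, and the slope of $\hat\tau$ on $[0,\hat X/(n+1)]$ is at most $g(\hat s)$. Let $y$ be the common equilibrium sales under $\hat\tau$. If $y<T+\hat X/(n+1)$, then by \eqref{eq:mr} marginal revenue is at least $g(\alpha-(n+1)y)>g(\hat s)>0$, and a retailer would expand. So each orders at least $\hat X/(n+1)$. Since $\hat\tau(q)-cq$ is nondecreasing, \eqref{eq:hat} gives
\[
u(\hat\tau\mid\alpha)\ge\frac{n}{n+1}\int_{z_0}^\infty g'(\zeta)\bigl(\hat X-S(\zeta)\bigr)^+d\zeta\ge\frac{n}{n+1}\,\pi(\alpha)\ge\frac{n}{n+1}\,u(\tau\mid\alpha).\qedhere
\]
\end{proof}

\subsection{Proofs of Section~\ref{sec:main}}
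\begin{proof}[Proof of Lemma~\ref{lem:dmrl}]
The function $G(z)=g'(z)\m(z+L)-\eta(z)$ is continuous, strictly decreasing and positive at $z_0$. It is eventually negative, because $\eta(z)\ge g'(z)(z-z_0)$. So it has a unique zero $z^*>z_0$. The derivative of $\eta(z)D(z+L)$ is $G(z)\bar F(z+L)$. Hence $z^*$ attains $B$, and
\[
B=\int_{z_0}^{z^*}G(\zeta)\bar F(\zeta+L)\,d\zeta=\ex\,\Gamma(\min\{\alpha-L,z^*\}).
\]

Fix $\zeta$. On one-point components of $A_\zeta$ we have $\ell=0$. The other components are countably many intervals. Let $I$ be one with positive probability and left end $a$, so that $a\ge\zeta+L$. The set $(a,\infty)\setminus I$ lies to the right of $I$, and $F$ has no atom at $a$. Therefore
\[
\ex(\ell\mid\alpha\in I)=\ex(\alpha-a\mid\alpha\in I)\le\m(a)\le\m(\zeta+L).
\]
Summing over components gives $\ex[\ell\,\one_{A_\zeta}]\le\m(\zeta+L)P(A_\zeta)$.

The function $\ell$ is Borel in $\alpha$ and left-continuous in $\zeta$, hence jointly measurable. We may thus apply Tonelli's theorem to each part of the integral in \eqref{eq:layer}. The part containing $\ell$ has finite mean, since $g'(\zeta)\m(\zeta+L)$ is bounded for $\zeta\ge z_0$ and $P(A_\zeta)\le\bar F(\zeta+L)$. The mean of the integral is consequently at most
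\[
\int_{z_0}^\infty G(\zeta)P(A_\zeta)\,d\zeta=\ex\,\Gamma(s).
\]
This is the first inequality in \eqref{eq:gamma}. The second holds because $s\le\alpha-L$, and $\Gamma$ is nondecreasing up to $z^*$ and decreasing thereafter.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:unit}, $u(\tau\mid\cdot)$ satisfies \eqref{eq:unit}. Lemma~\ref{lem:dmrl} gives $U(\tau)\le B$. In a standard market $K+K/n=L$, so by Lemma~\ref{lem:convex}(a) the price $g(z^*)$ earns at least $\frac{n}{n+1}\eta(z^*)D(z^*+L)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Fix $d>0$, and let $\alpha_0=L+c+d$, $q=d/(2n)$ and $c<t<c+d/2$. Offer each retailer any positive quantity up to $q$ for the total payment $tq$, and nothing larger. If $\alpha\ge\alpha_0$, each residual satisfies
\[
\theta\ge\alpha_0-(n-1)(T+q)=2T+q+c+d/2\ge2(T+q).
\]
Revenue is then increasing on $[0,T+q]$, so a retailer sells $T$ or $T+q$. The larger quantity adds revenue $q(\theta-2T-q)>tq$. Thus everyone buys in the unique equilibrium, and the profit $nq(t-c)$ can be made arbitrarily close to $d^2/4$.

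Under a common convex tariff $\hat\tau$ in state $\alpha_0$, a positive equilibrium order $x$ satisfies $\hat\tau(x)\le x\hat\tau'_-(x)\le x(c+d-(n+1)x)$. The profit is at most $\frac{n}{n+1}d^2/4$, which settles Theorem~\ref{thm:convex}. For Theorem~\ref{thm:main}, take the uniform belief on $[\alpha_0,\alpha_0+\varepsilon]$, which is DMRL. Then $U^*\ge d^2/4$ and $\po\le\frac{n}{n+1}(d+\varepsilon)^2/4$. Let $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Put $\kappa=c-\mu$, which can be any number below $\alpha_H$. The price $\mu+z$ earns $\frac{n}{n+1}\Pi_\kappa(z)$, where $\Pi_\kappa(z)=(z-\kappa)D(z)$. Since $\ex\,\alpha^2<\infty$, we have $zD(z)\to0$ as $z\to\infty$. So $\Pi_\kappa$ has a maximizer. Every maximizer $z$ lies in $(\kappa,\alpha_H)$ and satisfies $\m(z)=z-\kappa$.

Suppose that, for some $\kappa$, there are a maximizer $z$ and an $a>z$ with $\m(a)>\m(z)$. Charge each retailer $\mu+z$ per unit for the first $(a-z)/(n+1)$ units and $\mu+z+\delta$ for further units, where $\delta\ge0$. This tariff is convex. By the first-order conditions, the equilibrium order $q$ is given by
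\[
(n+1)q=\min\{(\alpha-z)^+,a-z\}+(\alpha-a-\delta)^+ .
\]
The expected profit is $\frac{n}{n+1}$ times
\[
(z-\kappa)\bigl(D(z)-D(a)\bigr)+(z+\delta-\kappa)D(a+\delta).
\]
At $\delta=0$, this expression equals $\Pi_\kappa(z)$ and has derivative $\bar F(a)(\m(a)-\m(z))>0$. A small $\delta>0$ therefore improves on $\po$ by a factor that does not depend on $n$.

It remains to show that $F$ is DMRL if no such $\kappa,z,a$ exist. In that case the maximizer $z(\kappa)$ is unique, since two maximizers $z<a$ would have $\m(z)=z-\kappa<a-\kappa=\m(a)$. It is locally bounded in $\kappa$ and has a closed graph, so it is continuous. Clearly $z(\kappa)\to\alpha_H$ as $\kappa\uparrow\alpha_H$. As $\kappa\to-\infty$, we have $\Pi_\kappa(\kappa/2)\ge\kappa^2/4$, whereas $\sup_{z\ge-M}\Pi_\kappa(z)=O(|\kappa|)$ for each fixed $M$. Hence $z(\kappa)\to-\infty$. Every $z<\alpha_H$ is thus a maximizer for some $\kappa$, and so $\m(a)\le\m(z)$ for all $a>z$. The final equivalence follows with Theorem~\ref{thm:main}.
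\end{proof}

\subsection{Proofs of Sections~\ref{sec:stock} and~\ref{sec:ext}}
\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Fix $\alpha$ and let $\xi=\alpha-L$ and $s^*=\min\{\xi,w^*\}$. For $s\le\xi$, put
\[
J(s)=\Gamma(s)-(c-s)^+(\xi-s).
\]
For $s<c$, we have $J'(s)\ge\xi-s\ge s^*-s$. For $s>c$, equation \eqref{eq:fixed} gives
\[
J'(s)=\m(s+L)-\m(w^*+L)+w^*-s.
\]
By DMRL, it follows that $J'(s)\ge s^*-s$ below $s^*$ and $J'(s)\le s^*-s$ between $s^*$ and $\xi$. Also $J(s^*)=\Gamma(s^*)$. Integrating gives $J(s)\le\Gamma(s^*)-(s-s^*)^2/2$. Since $s^*-s(\alpha)=X-X^*$, the first claim follows from Lemma~\ref{lem:dmrl}.

If $U(\tau)\ge\po=\frac{n}{n+1}B$, then $\ex[(X-X^*)^2]\le2B/(n+1)$. Finally, \eqref{eq:fixed} and the Cauchy--Schwarz inequality give $B=(\ex X^*)^2/P(X^*>0)\le\ex[(X^*)^2]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unequal}]
Proposition~\ref{prop:unit} and Lemma~\ref{lem:dmrl} give $U^*\le B$. Let $\delta=K/n-\sigma\ge0$. By Lemma~\ref{lem:convex}(a), $\po\ge\frac{n}{n+1}\eta(z^*)D(z^*+L+\delta)$. Convexity of $D$ gives
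\[
D(z^*+L+\delta)\ge D(z^*+L)\bigl(1-\delta/\m(z^*+L)\bigr).
\]
This proves the claim when the last factor is nonnegative. Otherwise the claim is trivial.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diff}]
The retail game is that of market (B) with $g(z)=\gamma z$, state $\alpha/\gamma$ and tariffs $\tau_i(y)+(1-\gamma)y^2$. By Proposition~\ref{prop:unit}, it has a selection with $Q$ nondecreasing and
\[
\pi(\alpha)+(1-\gamma)\sum_iy_i^2\le\int_0^{Q(\alpha)}\inf\{\beta-\gamma Q(\beta)-c:\ \beta\le\alpha,\ Q(\beta)>x\}\,dx .
\]
Now use $\sum_iy_i^2\ge Q(\alpha)^2/n$, $Q(\alpha)\ge Q(\beta)$ and $\gamma+(1-\gamma)/n=\nu/n$. This gives
\[
\pi(\alpha)\le\int_0^{Q(\alpha)}\inf\{\beta-\tfrac{\nu}{n}Q(\beta)-c:\ \beta\le\alpha,\ Q(\beta)>x\}\,dx .
\]
So $\frac\nu n\,u(\tau\mid\cdot)$ satisfies \eqref{eq:unit} with $X=\frac\nu nQ$, $g(z)=z$ and $L=0$. By Lemma~\ref{lem:dmrl}, $U^*\le\frac n\nu B$, where $B=\max_w(w-c)D(w)$. Under a price $w$, every equilibrium satisfies $\alpha-w\le2y_i+\gamma Q_{-i}$ for all $i$. Summing gives $Q\ge\frac{n}{\nu+1}(\alpha-w)^+$, and hence $\po\ge\frac{n}{\nu+1}B$.
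\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AHP} E. J. Anderson, P. Holmberg and A. B. Philpott (2013). Mixed strategies in discriminatory divisible-good auctions. \emph{RAND Journal of Economics} 44, 1--32.
\bibitem{AR} S. P. Anderson and R. Renault (2003). Efficiency and surplus bounds in Cournot competition. \emph{Journal of Economic Theory} 113, 253--264.
\bibitem{Da} J. D. Dana (2001). Monopoly price dispersion under demand uncertainty. \emph{International Economic Review} 42, 649--670.
\bibitem{HM} F. Herweg and D. M\"uller (2013). Price discrimination in input markets: quantity discounts and private information. CESifo Working Paper 4202.
\bibitem{Ho} P. Holmberg (2009). Supply function equilibria of pay-as-bid auctions. \emph{Journal of Regulatory Economics} 36, 154--177.
\bibitem{LP} M. A. Lariviere and E. L. Porteus (2001). Selling to the newsvendor: an analysis of price-only contracts. \emph{Manufacturing \& Service Operations Management} 3, 293--305.
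\bibitem{LM} S. Leonardos and C. Melolidakis. Endogenizing the cost parameter in Cournot oligopoly. arXiv:1601.07365.
\bibitem{LMK} S. Leonardos, C. Melolidakis and C. Koki. Monopoly pricing in vertical markets with demand uncertainty. arXiv:1709.09618.
\bibitem{MR} E. Maskin and J. Riley (1984). Monopoly with incomplete information. \emph{RAND Journal of Economics} 15, 171--196.
\bibitem{No} W. Novshek (1985). On the existence of Cournot equilibrium. \emph{Review of Economic Studies} 52, 85--98.
\bibitem{OP} J. A. Ordover and J. C. Panzar (1982). On the nonlinear pricing of inputs. \emph{International Economic Review} 23, 659--675.
\bibitem{PR} G. Perakis and G. Roels (2007). The price of anarchy in supply chains: quantifying the efficiency of price-only contracts. \emph{Management Science} 53, 1249--1268.
\bibitem{RT} P. Rey and J. Tirole (1986). The logic of vertical restraints. \emph{American Economic Review} 76, 921--939.
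\bibitem{Se} I. Segal (2003). Coordination and discrimination in contracting with externalities: divide and conquer? \emph{Journal of Economic Theory} 113, 147--181.
\end{thebibliography}
\end{document}
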